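\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{\textbf{A Short Proof of the Correlation Properties of Kernel Convolutions of Order Based Dependent Dirichlet Processes Using Coin Tossing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model for spatio-temporal data should make nearby values strongly correlated and distant values almost uncorrelated, even when it is nonstationary. The main theoretical result of \citet{DB} is a covariance formula for the kernel convolution of an order based dependent Dirichlet process, together with these two limiting properties. Their argument expands a double random series and then takes limits term by term.

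In this article we prove the result by tossing two coins at each point of the underlying Poisson process. The covariance is a multiple of the probability that two nearest neighbours coincide. The formula can be read off from this event, and both limits come from the triangle inequality, with an explicit rate of decay. The limits were originally stated without conditions on the kernel or the domain. We show that some conditions are unavoidable, and determine exactly when the limits hold.

The same coins give a proof of a few lines for the accompanying truncation bound, and remove one of its two terms.
\end{abstract}

\tableofcontents

\section{Introduction}

Environmental processes are often nonstationary and non-Gaussian, while their correlations still fade with distance in space and time. Building all of these features into one prior takes some care. \citet{GS} (henceforth, GS) introduced the order based dependent Dirichlet process (ODDP), in which every location uses the stick-breaking variables of \citet{Seth} in its own order, determined by distances to the points of a Poisson process. \citet{DB} (henceforth, DB) integrated a location-dependent kernel against the ODDP to obtain a nonstationary random field $f$.

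The case that DB make for their model rests on its correlation structure. Their Theorem 2 and Corollary 3 express $\Corr(f(x_1),f(x_2))$ as a kernel factor times an ordering factor. Their Theorem 4 says that this correlation tends to one at small distances and to zero at large distances. We take these statements together as the main theorem. We also treat their truncation bound, Theorem 10, which has the longest proof in their paper.\footnote{We follow the numbering in the supplement of DB. In their revised main text, Theorems 4 and 10 carry the numbers 5 and 11.} Their smoothness results are not considered here.

Our proof uses one construction. Each Poisson point carries two coins. The site $x_1$ picks the nearest eligible point whose first coin shows heads, and $x_2$ does the same with the second coins. The ordering factor is $\alpha+1$ times the probability that the two sites pick the same point, where $\alpha$ is the mass parameter. For $x_1=x_2$ this probability is $1/(\alpha+1)$. Moving a site slightly rarely changes its pick, which gives the limit one. Two distant sites can share a pick only if it is far from one of them, which gives the limit zero.

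The article is arranged as follows. Section~\ref{sec:overview} reviews the earlier arguments and says what we borrow from them. Section~\ref{sec:main} describes the model and states the correlation results, Section~\ref{sec:trunc} deals with truncation, and Section~\ref{sec:summary} concludes. Complete proofs are in the supplement below, whose sections carry the prefix ``S-''. The proof of the main theorem consists of Sections~\ref{S:cov} and~\ref{S:lim}. No result of DB or GS is assumed.

\section{Overview of the available arguments}
\label{sec:overview}

\subsection{Approaches based on series}

GS compute the correlation of the ODDP for fixed orderings as an infinite series. They average it over the point process by the refined Campbell theorem, and evaluate the resulting Palm integral for particular spatial and temporal constructions. Where a closed form results, the limits can be read from it.

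DB expand $f(x_1)f(x_2)$ as a double series, separate the diagonal terms, and state the value of the remaining sum of moments. Their argument for the limits is brief but incomplete. The limiting behaviour of the orderings is asserted without proof, and limits are taken inside an infinite sum without a dominating bound. The argument also says that distant sites share only finitely many points, whereas in the spatial model they share all of them.

\subsection{Approaches based on ties}

It is known that correlations of discrete random probability measures can be written in terms of ties between samples; see \citet[Propositions 4 and 8]{AFLP} and \citet[Propositions 3 and 4]{FLPR}. These are the closest antecedents of our first step, and our identity (\ref{eq:tie}) is a version of theirs. For related dependent Dirichlet processes, \citet{DNO} obtain a series of the same form as that of GS, and \citet{ISJ} study continuity of the correlation.

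Sampling from stick-breaking weights by stopping at the first success in a sequence of Bernoulli trials is also a standard device. It is used for posterior computation by \citet{DP}, for example. The exponential in (\ref{eq:eps}) below already appears in the choice of computational region by GS. Our contribution is to combine these ideas so that a tie becomes an event about nearest neighbours, whose probability can be bounded without being computed.

\section{Correlation structure of the kernel convolution}
\label{sec:main}

\subsection{Overview of the model}

Fix $\alpha>0$ and a probability measure $G_0$. For labels $k=1,2,\ldots$, let $V_k\sim Beta(1,\alpha)$ and $\theta_k\sim G_0$, all independent. Each site $x$ has an \emph{ordering} $\pi(x)=(\pi_1(x),\pi_2(x),\ldots)$, an infinite sequence of distinct labels. The orderings are independent of $(V_k,\theta_k)_{k\ge1}$. For a measurable kernel $K$, the model of DB is
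\begin{equation}
f(x)=\sum_{i=1}^\infty p_i(x)K(x,\theta_{\pi_i(x)}),
\qquad
p_i(x)=V_{\pi_i(x)}\prod_{j<i}(1-V_{\pi_j(x)}).
\label{eq:model}
\end{equation}

The orderings come from a Poisson process $\Phi=\{z_1,z_2,\ldots\}$ on $\R^d$ with constant intensity $\lambda>0$. The sequence $\pi(x)$ lists the labels of the points in a region $U(x)$ by increasing distance from $x$, measured in any fixed norm. For a Borel spatial domain $D$, the region is
\[
U(x)=D,\qquad U(t)=(-\infty,t],\qquad\text{or}\qquad U(s,t)=D\times(-\infty,t]
\]
in the spatial, temporal and spatio-temporal models respectively. Spatial coordinates of sites lie in $D$. For the orderings to be infinite, $U(x)$ must have infinite volume.

\subsection{The covariance and its limits}

Given sites $x_1$ and $x_2$, let $T$ be the set of labels occurring in both orderings. For $k\in T$, let $S_k$ be the set of labels that precede $k$ in both orderings, and $S'_k$ the set of those that precede it in exactly one. Put
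\begin{equation}
\gamma=\frac{2}{(\alpha+1)(\alpha+2)}\sum_{k\in T}
\left(\frac{\alpha}{\alpha+2}\right)^{\#S_k}
\left(\frac{\alpha}{\alpha+1}\right)^{\#S'_k}.
\label{eq:gamma}
\end{equation}
The next two statements, proved in Section~\ref{S:cov}, contain Theorems 1 and 2 and Corollary 3 of DB.

\begin{theorem}
\label{thm:cov}
Suppose that $K(x_1,\cdot)$, $K(x_2,\cdot)$ and their product are $G_0$-integrable. For any fixed orderings and $l=1,2$, the series $f(x_l)$ converges absolutely almost surely and has mean $E_{G_0}K(x_l,\theta)$. Moreover,
\[
\Cov(f(x_1),f(x_2))=\gamma\,\Cov_{G_0}(K(x_1,\theta),K(x_2,\theta)).
\]
\end{theorem}

\begin{corollary}
\label{cor:corr}
If $K(x_l,\cdot)\in L^2(G_0)$ for $l=1,2$, then $\Var f(x_l)=\Var_{G_0}K(x_l,\theta)/(\alpha+1)$, whether the orderings are fixed or random. If these variances are positive, then
\begin{equation}
\Corr(f(x_1),f(x_2))=\kappa\rho,
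\label{eq:factor}
\end{equation}
where $\kappa=\Corr_{G_0}(K(x_1,\theta),K(x_2,\theta))$ and $\rho=(\alpha+1)E\gamma$.
\end{corollary}

Taking $K$ to be the indicator of a set of values of $\theta$ shows that $\rho$ is the correlation of the ODDP itself. Whenever we write a correlation, the variances are understood to be finite and positive.

To state the limits, let $B(x,r)$ be the open ball of radius $r$ about $x$, and put
\begin{equation}
\eps(x,r)=\exp\left\{-\frac{\lambda}{\alpha+1}\vol\big(U(x)\cap B(x,r)\big)\right\}.
\label{eq:eps}
\end{equation}
For every site, $\eps(x,r)\to0$ as $r\to\infty$. Call the regions \emph{regular} if this convergence is uniform over the sites. Regularity is automatic in the temporal model and whenever $D$ is the whole space, since $\eps(x,r)$ then does not depend on $x$. It is also automatic in the spatio-temporal model with bounded $D$, since for large $r$ the set $U(x)\cap B(x,r)$ contains the product of $D$ and a time interval of length proportional to $r$.

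The following result, proved in Section~\ref{S:lim}, is Theorem 4 of DB with its implicit conditions written out.

\begin{theorem}
\label{thm:lim}
Let $h=\|x_1-x_2\|$.
\begin{enumerate}
\item[(a)] Let $h\to0$, and suppose that $x_1$ is fixed or that the regions are regular. Then $\rho\to1$. Consequently $\Corr(f(x_1),f(x_2))\to1$ if and only if $\kappa\to1$.
\item[(b)] For every pair of sites,
\[
|\Corr(f(x_1),f(x_2))|\le\rho\le(\alpha+1)\{\eps(x_1,h/2)+\eps(x_2,h/2)\}.
\]
For regular regions the correlation therefore tends to $0$ as $h\to\infty$, uniformly in the sites and the kernel.
\end{enumerate}
\end{theorem}

When $D$ is the whole space, the bound in (b) equals $2(\alpha+1)e^{-Ch^d}$ for a constant $C>0$.

\subsection{The conditions cannot be omitted}

\begin{remark}
DB use $\kappa\to1$ in their proof without listing it as a hypothesis. For fixed $x_1$ it holds whenever $x\mapsto K(x,\cdot)$ is continuous in $L^2(G_0)$. By dominated convergence this includes all bounded kernels that are continuous in $x$. It does not hold for every kernel: if $K(x,\cdot)=-K(x_1,\cdot)$ for $x\ne x_1$, the correlation tends to $-1$.
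\end{remark}

\begin{remark}
The limit zero fails for some domains. In the Euclidean plane, consider the spatial model on
\[
D=\{(u,w):u<0\}\cup H,\qquad H=\{(u,w):u\ge0,\ |w|<e^{-u}\}.
\]
The horn $H$ has finite area. Hence, with some probability $p>0$, it contains exactly one point of $\Phi$, and this point is within $1/4$ of $(1,0)$. That point then comes first in the ordering at every site $(n,0)$, $n\ge1$. Its term in (\ref{eq:gamma}) gives $\rho\ge2p/(\alpha+2)$ for any two such sites. If $K$ does not depend on $x$, then $\kappa=1$ and the correlation does not tend to zero.
\end{remark}

For arbitrary domains, and indeed arbitrary random orderings, the coins give an exact criterion. Let $a$ be the supremum of the $m\ge0$ for which the first $m$ entries of $\pi(x_1)$ and $\pi(x_2)$ agree term by term. Let $b$ be the supremum of the $m\ge0$ for which these two initial segments have no label in common.

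\begin{theorem}
\label{thm:iff}
Along any sequence of pairs of random orderings, $\rho\to1$ if and only if $a\to\infty$ in probability, and $\rho\to0$ if and only if $b\to\infty$ in probability.
\end{theorem}

These two conditions are precise forms of the behaviour of the orderings that DB take for granted. The proof, in Section~\ref{S:iff}, is not needed for Theorem~\ref{thm:lim}.

\section{Truncation of the infinite series}
\label{sec:trunc}

For $N\ge1$, let $f_N(x)$ consist of the first $N$ terms of (\ref{eq:model}). The leftover weight may be discarded, as in the statement of DB, or added to the $N$th weight, as in their proof. Our result covers both conventions. Let $m_\infty$ be the joint density of $y_j=f(x_j)+e_j$, $j=1,\ldots,n$, where the errors $e_j$ are $N(0,\sigma^2)$, independent of each other and of the model. Define $m_N$ in the same way from $f_N$. As in \citet{IJ}, the error is controlled by the leftover weight. The proof is in Section~\ref{S:trunc}.

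\begin{theorem}
\label{thm:trunc}
If $|K(x_j,\theta)|\le M$ for all $j$ and $\theta$, then
\[
\int_{\R^n}|m_N(y)-m_\infty(y)|\,dy\le
2\sqrt{\frac2\pi}\,\frac{Mn}{\sigma}\left(\frac{\alpha}{\alpha+1}\right)^N.
\]
\end{theorem}

The bound of DB is the right-hand side at $\sigma=1$, plus $4M^2n\{\alpha/(\alpha+2)\}^N$.

\begin{remark}
The statement of DB omits $\sigma$ and assumes only $K\le M$, but their proof works with $\sigma=1$ and $|K|\le M$. Both adjustments are needed. Take $n=N=1$ and a bounded positive kernel with positive variance. Then $m_1\ne m_\infty$, because their means differ under the first convention and their variances differ under the second. Multiplying $K$, $M$ and $\sigma$ by a small constant preserves the $L^1$ distance and makes the printed bound arbitrarily small. Replacing $K$ by $-K$ also preserves the distance, and makes every $M>0$ an upper bound for the kernel.
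\end{remark}

\section{Summary and conclusion}
\label{sec:summary}

The covariance formula of DB and both correlation limits are statements about one event, namely that two sites pick the same point. Proving them takes three beta moments, the generating function of a Poisson variable and the triangle inequality. There is no double series to rearrange, no limit to pass through an infinite sum, and no Palm integral to evaluate. One argument covers the spatial, temporal and spatio-temporal models in every dimension. For truncation, it similarly replaces the second order Taylor expansion and the moment lemma of DB.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S-\arabic{section}}
\begin{center}
{\bf\LARGE Supplementary Material}
\end{center}

\section{Proof of Theorem \ref{thm:cov} and Corollary \ref{cor:corr}}
\label{S:cov}

\paragraph{The coins.}
Let $\F$ be the $\sigma$-field generated by all the variables of the model. Give each label $k$ a first and a second coin. Conditionally on $\F$, all coins are independent, and those at $k$ show heads with probability $V_k$. Unconditionally, the pairs of coins are $iid$ over $k$ and independent of $\Phi$, the orderings and the atoms $\theta_k$. At each label,
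\begin{gather*}
P(\text{a specified coin shows tails})=E(1-V_k)=\frac{\alpha}{\alpha+1}=:q,\\
P(\text{two tails})=E(1-V_k)^2=\frac{\alpha}{\alpha+2},\\
P(\text{two heads})=EV_k^2=\frac{2}{(\alpha+1)(\alpha+2)}=:\beta.
\end{gather*}
For $l=1,2$, let $I_l(x)$ be the first label in $\pi(x)$ whose $l$th coin shows heads. Given $\Phi$ and the orderings,
\begin{equation}
P\big(\text{the $l$th coin shows tails at the first $m$ labels of $\pi(x)$}\big)=q^m.
\label{eq:tails}
\end{equation}
Thus $I_l(x)$ exists almost surely. By (\ref{eq:model}), $P(I_l(x)=\pi_i(x)\mid\F)=p_i(x)$.

\paragraph{The covariance.}
Fix the orderings, and write $I=I_1(x_1)$ and $J=I_2(x_2)$. The pair $(I,J)$ is independent of the atoms. Given $(I,J)$, the atoms $\theta_I$ and $\theta_J$ therefore have law $G_0$; they are equal if $I=J$ and independent otherwise. In particular, $X=K(x_1,\theta_I)$, $Y=K(x_2,\theta_J)$ and $XY$ are integrable.

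Now $f(x_1)=E(X\mid\F)$ and $f(x_2)=E(Y\mid\F)$, which gives the absolute convergence and the means. Since $X$ and $Y$ use different coins, they are independent given $\F$. Hence
\begin{equation}
\Cov(f(x_1),f(x_2))=\Cov(X,Y)=P(I=J)\,\Cov_{G_0}(K(x_1,\theta),K(x_2,\theta)),
\label{eq:tie}
\end{equation}
where the second equality follows by conditioning on $(I,J)$.

For $k\in T$, the event $I=J=k$ says that $k$ shows two heads, each label in $S_k$ shows two tails, and one specified coin shows tails at each label in $S'_k$. Multiplying these probabilities and summing over $k$ gives $P(I=J)=\gamma$. This proves Theorem~\ref{thm:cov}.

\paragraph{The correlation.}
At a single site, $I_1(x)=I_2(x)$ exactly when the first label that does not show two tails shows two heads. So
\begin{equation}
P(I_1(x)=I_2(x))=\frac{\beta}{1-\alpha/(\alpha+2)}=\frac1{\alpha+1},
\label{eq:same}
\end{equation}
and (\ref{eq:tie}) gives the variance. The means do not depend on the orderings, so for random orderings the variances and covariances are obtained by averaging. This proves Corollary~\ref{cor:corr}, with
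\begin{equation}
\rho=(\alpha+1)\,P(I_1(x_1)=I_2(x_2)).
\label{eq:rho}
\end{equation}
\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lim}}
\label{S:lim}

By (\ref{eq:factor}) and $|\kappa|\le1$, it suffices to prove the claims about $\rho$. Let $Z_l(x)=z_{I_l(x)}$. This is the point of $\Phi\cap U(x)$ nearest to $x$ whose $l$th coin shows heads. The number $N(x,r)$ of points in $U(x)\cap B(x,r)$ is Poisson, so (\ref{eq:tails}) gives
\begin{equation}
P(\|Z_l(x)-x\|\ge r)=Eq^{N(x,r)}=\eps(x,r).
\label{eq:far}
\end{equation}

\paragraph{Large distances.}
If $Z_1(x_1)=Z_2(x_2)$, this point is at distance at least $h/2$ from $x_1$ or from $x_2$. Part (b) now follows from (\ref{eq:rho}) and (\ref{eq:far}).

\paragraph{Small distances.}
Write $Z=Z_2(x_1)$ and $Z'=Z_2(x_2)$. Comparing (\ref{eq:rho}) with (\ref{eq:same}) at $x=x_1$ gives
\begin{equation}
|1-\rho|\le(\alpha+1)\,P(I_2(x_1)\ne I_2(x_2))=(\alpha+1)\,P(Z\ne Z').
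\label{eq:near}
\end{equation}
Fix $r>0$ and let $h<1/2$. If the sites have time coordinates $t_1,t_2$, then $|t_1-t_2|\le ch$ for a constant $c$ depending only on the norm. Let $A$ be the event that, among the points of $\Phi$ in $B(x_1,r+1)$,
\begin{enumerate}
\item[(i)] no two have distances from $x_1$ that differ by at most $2h$;
\item[(ii)] none has a time coordinate in $[t_1-ch,t_1+ch]$ (omitted in the spatial model).
\end{enumerate}
By stationarity, $\delta_r(h)=P(A^c)$ does not depend on $x_1$. Almost surely the ball contains finitely many points, at distinct distances from $x_1$ and none at time $t_1$. Hence $\delta_r(h)\to0$ as $h\to0$.

Suppose that $A$ occurs and $\|Z-x_1\|<r$. By (ii), each point of $\Phi$ in the ball lies in both of $U(x_1)$, $U(x_2)$ or in neither. So $Z\in U(x_2)$, and the minimality of $Z'$ gives
\[
\|Z'-x_1\|\le\|Z'-x_2\|+h\le\|Z-x_2\|+h\le\|Z-x_1\|+2h.
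\]
Thus $Z'$ lies in the ball, and hence in $U(x_1)$. The minimality of $Z$ gives $\|Z-x_1\|\le\|Z'-x_1\|$, and (i) forces $Z=Z'$. By (\ref{eq:far}) and (\ref{eq:near}),
\[
|1-\rho|\le(\alpha+1)\{\eps(x_1,r)+\delta_r(h)\}.
\]
Letting $h\to0$ and then $r\to\infty$ proves (a). \hfill$\blacksquare$

\begin{remark}
With $Eq^{N(x,r)}$ as the definition of $\eps(x,r)$, the proof applies unchanged to other stationary, locally finite point processes. It requires only that, for each site, almost surely $U(x)$ contains infinitely many points, no two points are equidistant from $x$, and no point has the time coordinate of $x$. Regularity is again automatic when $D$ is the whole space.
\end{remark}

\section{Proof of Theorem \ref{thm:iff}}
\label{S:iff}

We show that, for fixed orderings and with $q^\infty=0$,
\begin{equation}
\beta q^{2b}\le\gamma\le2q^b,
\qquad
\tfrac12\beta^2q^{2a}\le\frac1{\alpha+1}-\gamma\le q^a.
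\label{eq:sandwich}
\end{equation}
The theorem then follows by taking expectations.

For $I_1(x_1)=I_2(x_2)$ to occur, one of the two picks must lie beyond position $b$ in its ordering. For $I_2(x_1)\ne I_2(x_2)$ to occur, $I_2(x_1)$ must lie beyond position $a$. So the upper bounds follow from (\ref{eq:tails}) and (\ref{eq:same}).

For the lower bounds we use $\alpha/(\alpha+2)\ge q^2$. If $b<\infty$, some label $k$ is among the first $b+1$ in both orderings. Then $2\#S_k+\#S'_k\le2b$, so its term in (\ref{eq:gamma}) is at least $\beta q^{2b}$.

Finally, let $w_{lk}=P(I_l(x_l)=k\mid\F)$ be the weight of label $k$ at $x_l$. Conditional independence of the coins and (\ref{eq:same}) give
\[
\frac1{\alpha+1}-\gamma=\frac12E\sum_k(w_{1k}-w_{2k})^2\ge0.
\]
If $a<\infty$, put $k=\pi_{a+1}(x_1)$, $k'=\pi_{a+1}(x_2)\ne k$ and $R=\prod_{i\le a}(1-V_{\pi_i(x_1)})$. Then $w_{1k}=RV_k$ and $w_{2k}\le R(1-V_{k'})V_k$. Therefore $E(w_{1k}-w_{2k})^2\ge E(RV_kV_{k'})^2\ge q^{2a}\beta^2$, which completes (\ref{eq:sandwich}). \hfill$\blacksquare$

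\section{Proof of Theorem \ref{thm:trunc}}
\label{S:trunc}

Under either convention, $|f(x_j)-f_N(x_j)|\le2M\sum_{i>N}p_i(x_j)$. By (\ref{eq:tails}), the right-hand side has mean $2Mq^N$.

The $N(0,\sigma^2)$ density $\varphi$ satisfies $\int|\varphi'|=2\varphi(0)=\sigma^{-1}\sqrt{2/\pi}$. Hence
\[
\int_\R|\varphi(y-u)-\varphi(y-v)|\,dy\le\frac1\sigma\sqrt{\frac2\pi}\,|u-v|.
\]
We have $m_\infty(y)=E\prod_j\varphi(y_j-f(x_j))$, and likewise for $m_N$. Replacing one factor at a time and using Tonelli's theorem,
\[
\int_{\R^n}|m_N-m_\infty|\le\frac1\sigma\sqrt{\frac2\pi}\sum_{j=1}^nE|f(x_j)-f_N(x_j)|
\le2\sqrt{\frac2\pi}\,\frac{Mn}{\sigma}\,q^N.
\]
\hfill$\blacksquare$

\end{document}
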